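\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb F}
\newcommand{\minrank}{\operatorname{minrank}_{\mathbb K}}
\newcommand{\Hom}{\operatorname{Hom}}

\title{A Short Proof of the Kernel-Section Theorem\\ for Affine Coordinate Views}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An affine coordinate-view presentation describes a confusability graph by an affine subspace of $\F_q^d$ and $L\ge1$ coordinate views. Simas proved that the least view rank $t^*$ determines the independence number, Shannon capacity and minrank of the graph whenever some $t^*$-dimensional subspace avoids all view kernels. Such a subspace exists when $L\le q$, and over $\F_2$ its existence is NP-complete to decide for every fixed $t^*\ge1$.

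We give a shorter, self-contained proof by writing the candidate subspaces as graphs of matrices. A random matrix settles the case $L\le q$ with one expectation, using no induction and no covering lemma. A matrix whose first column is a truth assignment settles hardness with one reduction. That reduction is parsimonious for every fixed finite field and every fixed $t^*\ge1$. With $t^*$ allowed to grow, the same method gives a parsimonious reduction from $3$-SAT whose kernel-intersection lattice depends only on the fixed field and the number of variables.
\end{abstract}

\noindent\textbf{Keywords:} confusability graphs; Shannon capacity; common complements; subspace arrangements; parsimonious reductions

\medskip
\noindent\textbf{MSC 2020:} 05C69; 05B35; 94A15; 68Q17

\section{Introduction}

A receiver who reads only part of a message can mistake it for another. When the messages form an affine space and the readable parts are sets of coordinates, the possible mistakes are governed by a list of subspaces. Simas~\cite{Simas} used these subspaces to certify Shannon capacity without listing the messages.

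Let $A=a_0+V\subseteq\F_q^d$ with $\dim V=r$, and let $\mathcal V$ be a list of $L\ge1$ subsets of $[d]$, called views. With $\pi_S$ the projection onto the coordinates in $S$, put
\[
K_S=\ker(\pi_S|_V),\qquad
t^*=\min_{S\in\mathcal V}\,(r-\dim K_S),\qquad
F=\bigcup_{S\in\mathcal V}K_S .
\]
The confusability graph $G$ joins distinct $x,y\in A$ when $x-y\in F$. A subspace $R\le V$ is \emph{avoiding} if $R\cap F=\{0\}$, and $N_t$ is the number of avoiding subspaces of dimension $t$. An avoiding subspace of dimension $t^*$ is a \emph{kernel section}.

The following theorem collects the statements that the introduction of~\cite{Simas} singles out as central.

\begin{theorem}[Kernel-section theorem]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[\textup{(a)}] The number $t^*$ is computable in polynomial time. For every field $\mathbb K$,
\[
\alpha(G)\le\minrank(G)\le q^{t^*},
\qquad
\log\alpha(G)\le\Theta(G)\le t^*\log q .
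\]
If $N_{t^*}>0$, all four inequalities are equalities, and the projection-equality matrix of any view of rank $t^*$ attains the minrank.

\item[\textup{(b)}] If $L\le q$, then $N_{t^*}>0$. The same conclusion holds when $V=\F_q^d$, the views are all $k$-subsets of $[d]$, and a linear $[d,k]_q$ MDS code exists. Such a code exists whenever $1\le k\le d\le q$.

\item[\textup{(c)}] Fix a prime power $q$ and an integer $k\ge1$. Over $\F_q$, deciding $N_k>0$ is NP-complete, and computing $N_k$ is $\#\mathrm P$-complete under parsimonious reductions. Both statements hold already for presentations with $t^*=k$.
\end{enumerate}
\end{theorem}

In~\cite{Simas}, the decision part of (c) is proved for $q=2$, and the counting hardness for $q=2$, $k=1$. The abstract of that paper calls exactness of the rank bound equivalent to $N_{t^*}>0$. What its body proves is the implication in (a); its own example over $\F_3^6$ shows that the converse fails for nonlinear independent sets.

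Our proof treats one largest kernel $K$ differently from the others. Every kernel section is a complement of $K$, so it is the graph of a linear map $X$ into $K$. Each vector of $F$ outside $K$ then prohibits one value of $X$ at one point.

Two complementary planes in $\F_2^4$ show the gain. A uniformly random plane contains on average $6/5$ nonzero vectors of their union, which proves nothing. A uniformly random complement of one of them contains on average $3/4$, so some complement contains none.

\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}
\item \textbf{Field size by one expectation.} The calculation just made proves the case $L\le q$ in general. It replaces both inductions in~\cite[Lemma~5.10, Theorem~5.11]{Simas}.

\item \textbf{Hardness by one reduction.} A single construction handles each fixed $q$ and $k$, for decision and counting together. It replaces the rank-one reduction and the subsequent padding argument. It also shows that exactness of the capacity bound itself is NP-hard to decide.

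\item \textbf{An explicit fixed-lattice reduction.} The same construction lemma gives a polynomial-time form of the fixed-lattice theorem~\cite[Theorem~5.19]{Simas} over each fixed finite field, with $t^*=4n$ for $n$ variables.
\end{enumerate}
Part (a) and the MDS example are classical arguments, included to make the proof complete. Beyond elementary algebra, we use only the NP-completeness of SAT~\cite{Karp} and the $\#\mathrm P$-completeness of $\#$SAT under parsimonious reductions~\cite{Valiant}. The structure theory of full-tuple graphs in~\cite{Simas} is a separate topic and is not treated here.

\medskip
\noindent\textbf{Roadmap.} Section~\ref{sec:model} turns kernel sections into matrices. Sections~\ref{sec:exact} and~\ref{sec:hard} prove Theorem~\ref{thm:main}. Section~\ref{sec:lattice} treats the companion results on lattices and counting. Section~\ref{sec:related} compares the proof with earlier ones.

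\section{Model and Basic Quantities}\label{sec:model}

\subsection{Standing notation}

A presentation is given by a generator matrix of $V$, the list $\mathcal V$, and an explicit representation of $\F_q$. The rank of a view $S$ is $r-\dim K_S$. Logarithms have base $2$, and
\[
\Theta(G)=\sup_{m\ge1}\frac1m\log\alpha(G^{\boxtimes m}),
\]
where $\alpha$ is the independence number and $\boxtimes$ is the strong product. A matrix \emph{fits} $G$ if its diagonal entries are nonzero and it vanishes on all pairs of distinct nonadjacent vertices. The least rank of a fitting matrix over $\mathbb K$ is $\minrank(G)$. The projection-equality matrix of $S$ has entry $1$ at $(x,y)$ if $\pi_S(x)=\pi_S(y)$, and $0$ otherwise. For a formula $\varphi$, we write $\#\varphi$ for the number of satisfying assignments.

\subsection{Sections as matrices}

Choose a view of rank $t^*$ and call its kernel $K$. No other kernel is larger. Write $V=U\oplus K$, so that $\dim U=t^*$, and write vectors as pairs $(u,x)$.

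A $t^*$-dimensional subspace meets $K$ trivially exactly when it projects isomorphically onto $U$. It then equals
\[
R_X=\{(u,Xu):u\in U\}
\]
for a unique $X\in\Hom(U,K)$. Therefore
\begin{equation}\label{eq:chart}
N_{t^*}=\#\{X\in\Hom(U,K):\ Xu\ne x\text{ for every }(u,x)\in F\setminus K\}.
\end{equation}

\section{Exact Capacity}\label{sec:exact}

\subsection{The rank certificate}

\begin{lemma}[Clique partitions]\label{lem:cliques}
If the vertices of a graph $G$ are partitioned into $c$ cliques, then
\[
\alpha(G)\le\minrank(G)\le c,\qquad \log\alpha(G)\le\Theta(G)\le\log c .
\]
\end{lemma}

\begin{proof}
On an independent set, a fitting matrix is diagonal and nonsingular. The $0$--$1$ matrix recording whether two vertices lie in the same part fits $G$ and has rank $c$. This gives the first chain. The $c^m$ products of parts are cliques covering $G^{\boxtimes m}$, so $\alpha(G^{\boxtimes m})\le c^m$. This gives the second.
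\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Each view rank is the rank of a column submatrix of the generator matrix, so Gaussian elimination finds $t^*$. The translates of $K$ partition $A$ into $q^{t^*}$ cliques, and the matrix of this partition is the projection-equality matrix. Apply Lemma~\ref{lem:cliques}. If $R$ is a kernel section, then $a_0+R$ is an independent set of size $q^{t^*}$, and both chains collapse.
\end{proof}

\subsection{Existence of sections}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $L\le q$, and choose $X\in\Hom(U,K)$ uniformly. For $u\ne0$ the vector $Xu$ is uniform on $K$, so each vector outside $K$ lies in $R_X$ with probability $1/|K|$. The expected number of nonzero vectors of $F$ in $R_X$ is thus
\[
\frac{|F\setminus K|}{|K|}\le\frac{(L-1)(|K|-1)}{|K|}<q-1 .
\]
These vectors come in sets of $q-1$ scalar multiples, so some $R_X$ contains none.

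For the family of all $k$-subsets, $t^*=k$. A $k$-dimensional code is avoiding exactly when each nonzero word has fewer than $k$ zeros, which is the MDS property. When $d\le q$, the values at $d$ distinct points of the polynomials of degree less than $k$ form such a code~\cite{RS}.
\end{proof}

\section{Hardness of Kernel Avoidance}\label{sec:hard}

\subsection{Exclusions}

We now read~\eqref{eq:chart} in the other direction: choose the prohibited values first, then build the views. Let $U$ and $K$ be finite-dimensional spaces over $\F_q$. An \emph{exclusion} is a condition $Xu\notin B$ on $X\in\Hom(U,K)$, where $u\ne0$ and $B=b+D$ is a coset of a proper subspace $D<K$. Its \emph{kernel} is
\[
\langle(u,b)\rangle+(0\oplus D)\le U\oplus K .
\]

\begin{lemma}[Exclusions are views]\label{lem:excl}
From a list of exclusions one can compute, in polynomial time, a presentation with $V\cong U\oplus K$ whose view kernels are $K$ and the kernels of the exclusions. It has $t^*=\dim U$, and $N_{t^*}$ is the number of maps $X$ satisfying all the exclusions.
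\end{lemma}

\begin{proof}
Choose square matrices $M_1,\dots,M_L$ with the required kernels. Embed $U\oplus K$ by $v\mapsto(v,M_1v,\dots,M_Lv)$, and let the $i$th view read the block $M_iv$.

The kernel of an exclusion has dimension $\dim D+1\le\dim K$, so $t^*=\dim U$. Its vectors outside $K$ are the nonzero multiples of the vectors $(u,x)$ with $x\in B$. Now apply~\eqref{eq:chart}.
\end{proof}

\subsection{Fixed rank}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
A $k$-dimensional subspace has a unique reduced echelon basis, and it is avoiding exactly when every $\pi_S$ has rank $k$ on it. Hence the two problems lie in NP and $\#\mathrm P$.

Let $\varphi$ be a CNF formula in $n\ge1$ variables with nonempty clauses, and delete any tautological clauses. Take $U=\F_q^k$ and $K=\F_q^n$, so that $X$ is an $n\times k$ matrix with columns $Xe_1,\dots,Xe_k$. Impose two kinds of exclusion.
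\begin{itemize}
\item Prohibit each entry of the first column from taking any value outside $\{0,1\}$, and each other entry from taking any nonzero value. A condition $X_{ij}\ne c$ is the exclusion $Xe_j\notin\{x:x_i=c\}$.
\item For each clause, require $Xe_1\notin B$, where $B$ is defined by fixing the variables of the clause at the values that falsify it.
\end{itemize}
The surviving matrices are exactly $(a\mid0\mid\cdots\mid0)$, where $a\in\{0,1\}^n$ satisfies $\varphi$. By Lemma~\ref{lem:excl}, $t^*=k$ and $N_k=\#\varphi$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The reduction also rules out nonlinear codes and block codes when $\varphi$ is unsatisfiable.

\begin{corollary}[Hardness of exactness]\label{cor:gap}
Fix $q$ and $k\ge1$. Among presentations over $\F_q$ with $t^*=k$, it is NP-hard to distinguish $\Theta(G)=\log\alpha(G)=k\log q$ from $\Theta(G)\le(k-1)\log q$.
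\end{corollary}

\begin{proof}
If $\varphi$ is satisfiable, apply Theorem~\ref{thm:main}(a). Otherwise every $x\in K$ is a prohibited value of $Xe_1$, so $\langle e_1\rangle\oplus K\subseteq F$. The $q^{k-1}$ translates of this subspace are cliques, and Lemma~\ref{lem:cliques} applies.
\end{proof}

\section{Fixed Lattices and Counting Formulas}\label{sec:lattice}

\subsection{Satisfiability inside one lattice}

An exclusion of a single point has a line as its kernel, and distinct lines meet trivially. Such exclusions can encode a formula while revealing nothing about it through kernel intersections. Here a clause is an ordered triple of literals, with repetitions allowed.

\begin{theorem}[Fixed-lattice reduction]\label{thm:lattice}
Fix $q$. A $3$-CNF formula $\varphi$ in $n\ge1$ variables can be converted in polynomial time into a presentation over $\F_q$ with
\[
r=4n+4,\qquad t^*=4n,\qquad N_{t^*}=\#\varphi .
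\]
Its kernels are one $4$-dimensional subspace and $5n(q^4-2)+8n^3$ lines, and any two of them meet trivially. Thus the kernel-intersection lattice, with all its dimensions, depends only on $q$ and $n$.
\end{theorem}

\begin{proof}
Let $K=\F_q^4$ have standard basis $f_1,\dots,f_4$, and let $U=K^n$. Write $X(u_1,\dots,u_n)=\sum_iX_iu_i$, with each $X_i$ a $4\times4$ matrix.

For each $i$ and each $w\in\{f_1,f_2,f_3,f_4,f_1+f_2+f_3+f_4\}$, exclude the $q^4-2$ values of $X_iw$ other than $0$ and $w$. The first four choices of $w$ make $X_i$ a diagonal $0$--$1$ matrix, and the fifth makes its diagonal constant. So the surviving maps are given by $X_i=a_iI$ with $a\in\{0,1\}^n$.

Next consider each of the $8n^3$ possible clauses. If its variables are $i,j,l$ and their falsifying values are $c_1,c_2,c_3$, impose
\[
X_if_1+X_jf_2+X_lf_3\ne(c_1,c_2,c_3,\delta),
\]
where $\delta=0$ if the clause occurs in $\varphi$ and $\delta=1$ otherwise. The left side is $(a_i,a_j,a_l,0)$. The condition therefore enforces the clause when it occurs and is vacuous when it does not. Lemma~\ref{lem:excl} gives $N_{t^*}=\#\varphi$.

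Each exclusion has the form $Xu\ne b$ with $u$ a $0$--$1$ vector. In the first group $u$ has weight $1$ or $4$ and determines $(i,w)$. In the second it has weight $3$ and determines $(i,j,l)$. Hence the pairs $(u,b)$ are distinct. Distinct nonzero $0$--$1$ vectors are not proportional, so the lines $\langle(u,b)\rangle$ are distinct as well. None of them lies in $K$.
\end{proof}

For each $n$ there are both satisfiable and unsatisfiable formulas. So the lattice determines neither $N_{t^*}$ nor its positivity.

The statement in~\cite{Simas} allows a common core $C$. For a vector space $C$, replace $V$ by $C\oplus V$ and every $K_S$ by $C\oplus K_S$. Any two kernels now meet in $C$. The new sections are the graphs of linear maps from the old sections to $C$. There are $|C|^{t^*}\#\varphi$ of them, and exactly $\#\varphi$ use the zero map.

\subsection{The remaining affine statements}

Three further results of~\cite{Simas} already have very short proofs there. We record them without claiming any simplification.

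\paragraph{Signed rank profile.}
Let $P$ be the set of one-dimensional subspaces contained in $F$, and let $s_j$ be the sum of $(-1)^{|Q|}$ over the subsets $Q\subseteq P$ whose span has dimension $j$. A fixed $j$-dimensional subspace lies in $\binom{r-j}{t-j}_q$ subspaces of dimension $t$. Inclusion--exclusion gives
\[
N_t=\sum_{j=0}^{t}s_j\binom{r-j}{t-j}_q\qquad(0\le t\le r).
\]

\paragraph{Block products.}
The block product of two presentations over $\F_q$ has kernels $K_{S_1}\oplus K_{S_2}$ and graph $G_1\boxtimes G_2$. If $R_1$ and $R_2$ are kernel sections, then so is $R_1\oplus R_2$. By Theorem~\ref{thm:main}(a), capacity is additive for such presentations.

\paragraph{Small ambient rank.}
There are at most $q^{r^2}$ echelon bases to test. For fixed $q$, computing $N_t$ is therefore fixed-parameter tractable in $r$.

\section{Related Work}\label{sec:related}

\subsection{Common complements}

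That at most $q$ subspaces of equal dimension have a common complement was known before~\cite{Simas}; see Tingley~\cite{Tingley} and~\cite[Remark~3.7]{GR}. The usual proof chooses one vector at a time. At each step it enlarges the forbidden subspaces, invokes the fact that $q$ proper subspaces cannot cover the space, and checks that avoidance persists. The covering fact has a quick proof by counting, but the iteration remains. Jaggi et al.~\cite{Jaggi} use a greedy method of this kind for network codes.

Two other routes need an outside tool. The Bose--Burton theorem~\cite{BB} says that a set of projective points meeting every $t$-dimensional subspace of $\F_q^r$, $t\ge1$, has at least $(q^{r-t+1}-1)/(q-1)$ elements. It implies the case $L\le q$ at once, but it contains the whole difficulty. The determinant method of random network coding~\cite{Ho} relies on a bound for the zeros of a polynomial.

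The closest counting arguments we know are those of Gruica and Ravagnani~\cite[Theorems~3.6 and~3.8]{GR}, which take union bounds over the whole Grassmannian. They note that their lower bound on the number of common complements is negative at $L=q$. Sampling only the complements of one kernel removes that kernel from the estimate and reaches $L=q$. The ingredients are old: $R_X$ is a code in systematic form, and averaging over random linear codes up to scalar multiples is the standard argument for the Varshamov bound~\cite{Varshamov}.

\subsection{Capacity bounds and hardness}

Lemma~\ref{lem:cliques} goes back to Shannon~\cite{Shannon} and Haemers~\cite{Haemers}. Counting subspaces that miss a given point set is the critical problem of Crapo and Rota~\cite{CR}. The reading of a clause as a forbidden affine subspace appears in Berthet and Ellenberg~\cite{BE} and in Arvind and Guruswami~\cite{AG}. Harvey, Karger and Yekhanin~\cite{HKY} prove hardness for the related problem of simultaneous matrix completion over small fields.

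For $q=2$ and $k=1$, our kernels are those of the homogenization in~\cite[Theorem~5.12]{Simas}. The saving comes from~\eqref{eq:chart}. It lists all sections at every rank, so no section has to be traced back through a padding step.

\begin{center}
\small
\begin{tabular}{p{0.17\linewidth}p{0.44\linewidth}p{0.28\linewidth}}
\toprule
Statement & Route in~\cite{Simas} & Route here\\
\midrule
Capacity and minrank & Strong powers of single-view graphs, then Haemers' capacity bound & One clique partition\\
$L\le q$ & Induction on the number of subspaces, then induction on dimension & One expectation\\
Fixed-rank hardness & Rank-one reduction, then padding and a dimension argument & One list of exclusions\\
Fixed lattice & Gated common-core lift, with details in a Lean development & One list of point exclusions\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

Kernel sections are the linear maps that miss a list of prohibited values. When $L\le q$, there are too few prohibitions to rule out every map. When $L$ is unrestricted, the prohibitions can express any CNF formula, even with the field and the rank $t^*\ge1$ fixed.

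One question is left open here. Theorem~\ref{thm:main}(c) fixes the rank, while Theorem~\ref{thm:lattice} fixes the lattice and lets the rank grow. At $t^*=1$, inclusion--exclusion computes $N_1$ from the dimensions of the kernel intersections, so both cannot be fixed. Can a polynomial-time parsimonious reduction fix both when $t^*=2$?

\end{document}
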